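\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{A short proof of the extremal and optimal properties of B-bases collocation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgado and Pe\~na proved that multiplying a nonsingular totally positive matrix on the right by a nonsingular stochastic totally positive matrix cannot increase its minimal eigenvalue or singular value, and cannot decrease its $\infty$-norm condition number. The optimality of the square collocation matrices of a normalized B-basis, among those of the normalized totally positive bases of its space, is a consequence. Their proof rests on the factorization of stochastic totally positive matrices into elementary corner cuttings. We give a short proof of the full result that needs no factorization. The key fact is that the inverse of a nonsingular stochastic totally positive matrix has all its diagonal entries at least $1$.
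\end{abstract}

\noindent{\bf Key words.} totally positive matrices, stochastic matrices, B-basis, minimal eigenvalue, minimal singular value, conditioning

\section{Introduction}

A real matrix with no negative minor is called {\it totally positive} (TP), or totally nonnegative; see \cite{ando,fj,pinkus} for the theory and its applications. In approximation theory and computer aided geometric design, such matrices arise from the evaluation of bases. If $u=(u_0,\ldots,u_n)$ is a basis of a space $\mathcal U$ of real functions on an interval, its {\it collocation matrix} at the nodes $t_0<\cdots<t_m$ is
\[
(u_j(t_i))_{0\le i\le m,\ 0\le j\le n}.
\]
The basis is {\it normalized totally positive} (NTP) if all these matrices are TP and $u_0+\cdots+u_n=1$.

Carnicer and Pe\~na showed (Theorem 4.2 (ii) of \cite{cp}) that a space with an NTP basis has exactly one NTP basis $b=(b_0,\ldots,b_n)$ such that every NTP basis $u$ of the space has the form
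\begin{equation}\label{eq:B}
(u_0,\ldots,u_n)=(b_0,\ldots,b_n)K,\qquad K\ \text{stochastic and TP}.
\end{equation}
This is the {\it normalized B-basis}, and we take \eqref{eq:B} as its defining property. The Bernstein and B-spline bases are the best known instances.

The normalized B-basis gives the fastest convergence of progressive iterative approximation \cite{dp07}, and the Bernstein collocation matrices are optimally conditioned in the $\infty$-norm \cite{dp09}. In \cite{dp20}, Delgado and Pe\~na proved that, at any $n+1$ nodes, the normalized B-basis has the largest minimal eigenvalue and singular value among the NTP bases of its space. When the matrices are nonsingular, it also has the smallest $\infty$-norm condition number. Later work treats tensor products \cite{dop} and the modified Richardson method \cite{p24}.

The result of \cite{dp20} comes from a comparison of $M$ with $MK$, for nonsingular TP matrices $M$ and $K$ with $K$ stochastic. There the comparison is first made when $K$ is an elementary corner cutting, whose inverse can be written down. It is then iterated along a factorization of $K$, which is supplied by the structure theorem for stochastic TP matrices \cite{gp,p99}.

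In this paper we compare $M$ with $MK$ in one step, by showing directly that the diagonal entries of $K^{-1}$ are at least $1$. This removes the structure theorem, the elementary factors and the iteration. We also dispense with three other tools of \cite{dp20}: the total positivity of the sign-adjusted inverse, Wielandt's theorem, and the passage through $M^TM$ for singular values. Beyond Gaussian elimination and basic facts on norms, the proof uses only Cramer's rule and the formula $\rho(X)=\lim_k\|X^k\|^{1/k}$ for the spectral radius.

Two ingredients are not ours. The idea of changing signs in the inverses and comparing them entrywise is taken from \cite{dp20}. Lemma \ref{lem:det} is a special case of the classical Hadamard--Fischer inequality for TP matrices (see \cite{ando,es,fj,gk}), and its proof by Schur complements is of a standard kind; we include it in full. Our contribution is to observe that this special case can replace the factorization theory.

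Section 2 fixes the notation and proves the auxiliary results. Section 3 obtains from them Theorem 3.1 and Corollaries 3.2 and 3.3 of \cite{dp20} (numbered as in its arXiv version). Section 4 contains examples and shows that the bound on the diagonal of $K^{-1}$ is exactly what the eigenvalue comparison requires.

\section{Basic notations and auxiliary results}

Inequalities between matrices or vectors, and the absolute value $|X|$, are taken entrywise. A nonnegative matrix $K$ is {\it stochastic} if $Ke=e$, where $e:=(1,\ldots,1)^T$. We write $X[\alpha|\beta]$ for the submatrix with rows $\alpha$ and columns $\beta$, and $X(i|j)$ for the result of deleting row $i$ and column $j$. The empty determinant is $1$.

We denote by $\sigma_{\min}(X)$ the minimal singular value of a square matrix $X$, and by $\lambda_{\min}(X)$ the least modulus of its eigenvalues. For nonsingular $X$,
\begin{equation}\label{eq:min}
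\lambda_{\min}(X)=1/\rho(X^{-1}),\qquad \sigma_{\min}(X)=1/\|X^{-1}\|_2,
\end{equation}
and $\kappa_p(X):=\|X\|_p\|X^{-1}\|_p$. Products of TP matrices are TP and have real nonnegative spectrum (Theorem 3.1 and Corollary 6.6 of \cite{ando}). Thus, in Section 3, $\lambda_{\min}$ is the minimal eigenvalue in the usual sense. These two facts serve only to justify the name.

Let $J:=\operatorname{diag}(1,-1,1,\ldots)$ and, for nonsingular $X$, let
\[
X^{\#}:=JX^{-1}J.
\]
Since $J=J^T=J^{-1}$, we have $(XY)^{\#}=Y^{\#}X^{\#}$, and $X^{\#}$ has the same eigenvalues and singular values as $X^{-1}$. Clearly $|X^{\#}|=|X^{-1}|$.

We shall use the familiar monotonicity of norms and of the spectral radius:
\begin{equation}\label{eq:mon}
0\le X\le Y\quad\Longrightarrow\quad \|X\|_p\le\|Y\|_p\ \ (p=2,\infty),\qquad \rho(X)\le\rho(Y).
\end{equation}
The first inequality holds because $|Xz|\le Y|z|$ for every vector $z$. For the second, apply the first to $0\le X^k\le Y^k$, take $k$th roots and let $k\to\infty$.

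The first lemma is the determinantal inequality announced in the introduction.

\begin{lemma}\label{lem:det}
If $K=(k_{pq})$ is an $n\times n$ TP matrix and $1\le i\le n$, then
\[
\det K\le k_{ii}\det K(i|i).
\]
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=1$ being an equality. Let $n\ge2$. Reversing the order of both the rows and the columns preserves all minors, so we may assume that $i\ne1$.

If $k_{11}=0$, the $2\times2$ minors through this entry give $k_{p1}k_{1q}=0$ for all $p,q\ge2$. Then the first row or the first column vanishes, so $\det K=0$ and the inequality holds.

If $k_{11}>0$, clear the rest of the first column by subtracting multiples of the first row. This leaves the block $S=(s_{pq})_{2\le p,q\le n}$ with
\[
s_{pq}=k_{pq}-k_{p1}k_{1q}/k_{11}\le k_{pq}.
\]
Minors that involve the first row are unchanged, and so
\[
k_{11}\det S[\alpha|\beta]=\det K[\{1\}\cup\alpha\,|\,\{1\}\cup\beta]
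\]
for all $\alpha,\beta\subseteq\{2,\ldots,n\}$ of equal size. Hence $S$ is TP, and the induction hypothesis gives
\[
\det K=k_{11}\det S\le k_{11}s_{ii}\det S(i|i)=s_{ii}\det K(i|i)\le k_{ii}\det K(i|i).\qedhere
\]
\end{proof}

The second lemma restates this in terms of the inverse.

\begin{lemma}\label{lem:inv}
If $K$ is a nonsingular TP matrix, then $K^{\#}\ge0$. If $K$ is also stochastic, then $K^{\#}\ge I$.
\end{lemma}

\begin{proof}
By Cramer's rule, $(K^{\#})_{ij}=\det K(j|i)/\det K\ge0$. If $K$ is stochastic, then $k_{ii}\le1$, and Lemma \ref{lem:det} gives $(K^{\#})_{ii}\ge1$.
\end{proof}

\section{Main results}

We begin with the comparison for an arbitrary nonsingular stochastic TP factor, which is Corollary 3.2 of \cite{dp20}.

\begin{theorem}\label{thm:main}
Let $M$ and $K$ be nonsingular TP matrices of the same order, with $K$ stochastic, and set $A:=MK$ and $C:=K^TM$. Then:
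\begin{itemize}
\item[(i)] $|M^{-1}|\le|A^{-1}|$ and $|M^{-1}|\le|C^{-1}|$.
\item[(ii)] $\lambda_{\min}(A)\le\lambda_{\min}(M)$ and $\lambda_{\min}(C)\le\lambda_{\min}(M)$.
\item[(iii)] $\sigma_{\min}(A)\le\sigma_{\min}(M)$ and $\sigma_{\min}(C)\le\sigma_{\min}(M)$.
\item[(iv)] $\kappa_\infty(M)\le\kappa_\infty(A)$ and $\kappa_1(M)\le\kappa_1(C)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:inv}, $M^{\#}\ge0$ and $K^{\#}\ge I$. Therefore
\begin{equation}\label{eq:key}
0\le M^{\#}\le K^{\#}M^{\#}=A^{\#},
\end{equation}
which is (i) for $A$. From \eqref{eq:key} and \eqref{eq:mon} we get
\[
\rho(M^{-1})\le\rho(A^{-1}),\qquad \|M^{-1}\|_2\le\|A^{-1}\|_2,\qquad \|M^{-1}\|_\infty\le\|A^{-1}\|_\infty .
\]
By \eqref{eq:min}, the first two inequalities are (ii) and (iii) for $A$. The third gives (iv) for $A$: the nonnegative matrices $A$ and $M$ have the same row sums $Ae=MKe=Me$, so $\|A\|_\infty=\|M\|_\infty$.

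For $C$, apply what has been proved to $C^T=M^TK$. Transposition preserves total positivity, eigenvalues and singular values, and it interchanges $\kappa_1$ and $\kappa_\infty$.
\end{proof}

Theorem 3.1 of \cite{dp20}, on elementary corner cuttings, is now a particular case.

\begin{corollary}\label{cor:el}
Let $M$ be a nonsingular TP matrix and $0\le\lambda<1$. Let $E$ be obtained from the identity of the same order by replacing one row with $1-\lambda$ times that row plus $\lambda$ times an adjacent row. Then (i)--(iv) of Theorem \ref{thm:main} hold for $A:=ME$ and $C:=E^TM$.
\end{corollary}

\begin{proof}
The matrix $E$ is stochastic and $\det E=1-\lambda>0$. It is bidiagonal, so each of its minors is zero or a product of entries, and $E$ is TP. Take $K=E$ in Theorem \ref{thm:main}.
\end{proof}

Finally, we deduce the extremal and optimal properties of the normalized B-basis, Corollary 3.3 of \cite{dp20}.

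\begin{corollary}\label{cor:B}
Let $u=(u_0,\ldots,u_n)$ be an NTP basis of a space $\mathcal U$, and let $b$ be the normalized B-basis of $\mathcal U$. Let $A$ and $M$ be the collocation matrices of $u$ and $b$, respectively, at the same nodes $t_0<\cdots<t_n$. Then
\[
\lambda_{\min}(A)\le\lambda_{\min}(M),\qquad \sigma_{\min}(A)\le\sigma_{\min}(M).
\]
If these matrices are nonsingular, then also $\kappa_1(M^T)=\kappa_\infty(M)\le\kappa_\infty(A)=\kappa_1(A^T)$.
\end{corollary}

\begin{proof}
Evaluating \eqref{eq:B} at the nodes gives $A=MK$. Here $M$ is TP, and $K$ is stochastic, TP and, as a change of basis, nonsingular. If $M$ is singular, so is $A$, and both inequalities read $0\le0$. Otherwise Theorem \ref{thm:main} applies.
\end{proof}

\section{Examples and further remarks}

Nothing in this section is needed for the preceding proofs. We first illustrate \eqref{eq:key} in exact arithmetic.

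\begin{example}
Let $b$ be the cubic Bernstein basis on $[0,1]$, and let
\[
u=\big((1-t)^2,\ 2t(1-t)^2,\ 2t^2(1-t),\ t^2\big)
\]
be the cubic Said--Ball basis. Then $u=bK$, where
\[
K=\begin{pmatrix}1&0&0&0\\ 1/3&2/3&0&0\\ 0&0&2/3&1/3\\ 0&0&0&1\end{pmatrix},\qquad
K^{\#}=\begin{pmatrix}1&0&0&0\\ 1/2&3/2&0&0\\ 0&0&3/2&1/2\\ 0&0&0&1\end{pmatrix}\ge I.
\]
At the nodes $0,1/3,2/3,1$ we obtain
\[
M^{\#}=\begin{pmatrix}1&0&0&0\\ 5/6&3&3/2&1/3\\ 1/3&3/2&3&5/6\\ 0&0&0&1\end{pmatrix}\le
\begin{pmatrix}1&0&0&0\\ 7/4&9/2&9/4&1/2\\ 1/2&9/4&9/2&7/4\\ 0&0&0&1\end{pmatrix}=A^{\#}.
\]
Thus $\lambda_{\min}(M)=2/9>4/27=\lambda_{\min}(A)$ and $\kappa_\infty(M)=17/3<9=\kappa_\infty(A)$.
\end{example}

One may ask whether the signs of $K$ and $K^{-1}$, together with $Ke=e$, would suffice, so that Lemma \ref{lem:det} could be omitted. They do not.

\begin{example}
Let $K$ be the $3\times3$ permutation matrix that interchanges the first and third coordinates. It is stochastic and $K^{\#}=K\ge0$, but it is not TP. Since $(K^{-1})_{11}=0$, part (i) of Theorem \ref{thm:main} fails for $M=I$.
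\end{example}

The next result shows that the inequality $K^{\#}\ge I$ is also necessary for the eigenvalue comparison.

\begin{proposition}
For a nonsingular TP matrix $K$, not necessarily stochastic, the following are equivalent:
\begin{itemize}
\item[(a)] $K^{\#}\ge I$.
\item[(b)] $\lambda_{\min}(MK)\le\lambda_{\min}(M)$ for every nonsingular TP matrix $M$ of the same order.
\end{itemize}
\end{proposition}

\begin{proof}
If (a) holds, so does \eqref{eq:key}, and (b) follows as before. Assume (b) and fix $i$. For $0<\varepsilon\le1$, let $D_\varepsilon$ be the diagonal matrix with $1$ in position $i$ and $\varepsilon$ in the other diagonal positions. Taking $M=D_\varepsilon^{-1}$ gives $\rho(K^{-1}D_\varepsilon)\ge\rho(D_\varepsilon)=1$. As $\varepsilon\to0$, the matrix $K^{-1}D_\varepsilon$ tends to a matrix whose only nonzero column is the $i$th column of $K^{-1}$. Its spectral radius is $|(K^{-1})_{ii}|$. By continuity, $|(K^{-1})_{ii}|\ge1$, and $K^{\#}\ge0$ yields (a).
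\end{proof}

\begin{rem}
The proof of Theorem \ref{thm:main} uses less than its hypotheses. For (i)--(iii), it is enough that $M$ be nonsingular with $M^{\#}\ge0$, and that $K$ be nonsingular and TP with diagonal entries at most $1$. Part (iv) needs no total positivity. If $M\ge0$, $K$ is stochastic and both are nonsingular, then $\|A\|_\infty=\|M\|_\infty$ as above, while $M^{-1}=KA^{-1}$ and $\|K\|_\infty=1$ give $\|M^{-1}\|_\infty\le\|A^{-1}\|_\infty$.
\end{rem}

\end{document}
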